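# Spectral Learning for Supervised Topic Models with an Unknown Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** Supervised topic models explain the response attached to a document through its latent topic proportions. Spectral methods recover such models with guarantees when the response is linear in the proportions, which leaves out the usual models for class labels and ratings. This paper lets the response depend on $r$ linear features of the proportions through an unknown nonlinear link, and shows that the threshold for recovering the features is $r+1$ words per document. We first give a power update method for monotone links, including multiclass logit and probit. For fixed $r$ and conditioning, it needs $O(k/\varepsilon^2)$ labeled documents of $r+1$ words, where $k$ is the number of topics. This rate is minimax optimal. We then give a spectral method for general links. It succeeds for every link at some finite document length, and with $r+1$ words for generic links when $k$ is large, even if the response is one bit. Finally, we prove that no method can succeed with $r$ words. The topics themselves are learned from unlabeled documents.

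## 1 Introduction

Latent Dirichlet allocation (LDA) [1] represents a document by a vector $h$ of topic proportions. Documents often come with a response, such as a rating or a category, and supervised topic models [2], [3], [4] describe how it depends on the topics. These models are usually fitted by variational inference or sampling, without a guarantee of efficient recovery.

Ren, Wang and Zhu [7], extending [5], [6], gave provably correct spectral algorithms for the linear model $y=\eta^\top h+\text{noise}$. They closed by asking for parameter recovery under a nonlinear regression model. Their moment corrections rely on linearity, as do those in recent work on the same model [8].

We answer their question for the model
$$\mathbb E[y\mid h]=f(B^\top h),\qquad B\in\mathbb R^{k\times r},$$
where the link $f$ is unknown. The difficulty is that a short document says little about $h$, and collecting more documents does not help to estimate any one of them. Moreover, a class label and finitely many words have a finite-dimensional law, while $f$ is infinite-dimensional. One might therefore expect that any change in $B$ can be absorbed by a change in $f$.

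We show that this expectation is correct up to $r$ words and fails at $r+1$. At that length the moments begin to satisfy equations that involve $B$ but not $f$. Our results are as follows.

- **Monotone links (Theorem 1).** A globally convergent power update recovers the span of $B$ from documents of $r+1$ words. Thus two words suffice for any increasing link of one index, and $c$ words suffice for $c$ classes. The running time is nearly linear in the sample size.
- **General links (Theorem 2).** Two singular value decompositions recover the span for every bounded measurable link that depends on all $r$ features, once documents reach a finite length. For generic links this length is at most $r+2$. It is $r+1$ when $k$ is large and $B$ is in general position.
- **Lower bounds (Theorem 3).** With $r$ words the span is not identifiable. The rate in Theorem 1 cannot be improved even by a learner who knows $f$ and observes $h$.

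Section 2 discusses earlier work and Section 3 sets up the model. Sections 4 and 5 present the two methods and the lower bounds. Section 6 treats moment computation and unknown topics, and Section 7 concludes. The longer proofs are in the appendices.

## 2 Related Work

The closest results are the moment methods for supervised LDA [6], [7], [8]. Jiang [8] obtains confidence intervals at fixed document length and removes the need to know the Dirichlet concentration. All three assume a linear response. Battaglia et al. [9] analyze the bias caused by regressing on estimated proportions. Tosh et al. [10] show that contrastive representations reveal posterior means of polynomials in $h$; they do not recover regression directions.

Unknown links are well studied when covariates are observed. Sliced inverse regression [11] and its measurement-error version [12] assume linear conditional means of the covariates, which fails in general for a Dirichlet law. Average derivative methods [13] use the score of the covariate density. The Dirichlet score involves $1/h_i$, whereas finitely many words give unbiased estimates only of polynomials. The Isotron [14], [15] and compositional dimension reduction [16] use the covariates themselves.

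Several of our ingredients are classical. Proposition 1(b) is an integration by parts in the spirit of [13]. Its link-free consequence is a form of the knot insertion identity for simplex splines [17], whose connection with Dirichlet laws is developed in [18], [19]. Lemma 2 combines a standard formula for Dirichlet averages [19] with a basic fact about reciprocals of linear forms [20]. The potential argument in our first stage follows the Isotron. The proof of Theorem 2(e) is a parallel redrawing argument [21]. Left inverses of the topic matrix are used for inference in [22]. To our knowledge, the length threshold and the two algorithms with their guarantees are new.

## 3 Preliminaries

### 3.1 Supervised LDA with an unknown link

Let $O\in\mathbb R^{V\times k}$ be a topic matrix with linearly independent columns. A document has proportions $h\sim\mathrm{Dir}(\alpha)$, where $\alpha_i>0$ and $\alpha_0=\sum_i\alpha_i$. Each word independently draws a topic from $h$, and then a one-hot vector $x_j\in\mathbb R^V$ from that column of $O$. We treat $O$ and $\alpha$ as known until Section 6.2.

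As in [7], the response depends on $h$ rather than on the empirical topic frequencies. Given $h$, the response $y\in\mathbb R^d$ is independent of the words and their topics, and
$$|y|\le1,\qquad \mathbb E[y\mid h]=f(B^\top h).$$
Here $|\cdot|$ is the Euclidean norm, $r\ge1$ is known and $k\ge r+2$. The rows $b_1,\dots,b_k$ of $B$ affinely span $\mathbb R^r$, and $f$ is a measurable function on their convex hull $\Omega$.

Shifts and positive scalings can be absorbed in $f$. We therefore assume
$$\textstyle\sum_ib_i=0,\qquad k^{-1}B^\top B\succeq I,\qquad \max_i|b_i|\le R.$$
In particular $R^2\ge r$. A change of basis can also be absorbed in an unknown link, so our target is the column span of $B$. We say that $B$ is in *general position* if any $r+1$ rows are affinely independent.

**Definition 1.** The link is *$(\gamma,\Gamma)$-monotone*, with $\gamma>0$, if $d=r$, $f$ is $C^1$ near $\Omega$, and the scaled Jacobian $W=\nabla f(x)/(\alpha_0+r+1)$ satisfies
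$$u^\top Wu\ge\gamma|u|^2,\qquad |Wu|\le\Gamma|u|\qquad\text{for all }x\in\Omega,\ u\in\mathbb R^r.\tag{1}$$

For $r=1$ this covers every $C^1$ link with positive derivative, including the Gaussian model of [7] after replacing $y$ by $\tanh y$. With $r+1$ classes coded as $0,e_1,\dots,e_r$, it covers the softmax link and the multinomial probit link with any nonsingular covariance.

### 3.2 Notations

For matrices or vectors with $k$ rows, put $X^*X'=k^{-1}X^\top X'$ and $\langle X,X'\rangle=\operatorname{tr}X^*X'$, with norm $\|X\|$. The all-ones vector $\mathbf 1$ has norm one. We write $\|X\|_\infty$ for the largest Euclidean row norm. The map $\mathrm{clip}_L$ projects each row onto the ball of radius $L$.

Let $Q_X$ be the projection onto the orthogonal complement of $\mathbf 1$ and the columns of $X$. The error of an estimate $X\in\mathbb R^{k\times r}$ is
$$\operatorname{err}(X)=\|Q_XB\|.$$
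A *frame* is a matrix $U=(u_1,\dots,u_r)$ such that $\mathbf 1,u_1,\dots,u_r$ are orthonormal. We put $\mathcal S_U=\{A\in\mathbb R^{k\times r}:Q_UA=A\}$.

Split $[k]$ into $r+1$ blocks of nearly equal size, and fix a frame $Z$ that is constant on each block. Every block has size at least $k/(2r+2)$, so $\|Z\|_\infty\le\sqrt{2r+1}\le2R$.

For a tuple $z$ of topics, $n(z)\in\mathbb N^k$ is its count vector and $z_{-a}$ omits position $a$. For a function $T$ on $[k]^m$, put $\|T\|_1=k^{-m}\sum_z|T(z)|$.

### 3.3 Alternating tensors

Let $\Lambda^j$ be the space of alternating functions on $[k]^j$. We use the inner product
$$\langle q,q'\rangle=\frac1{j!\,k^j}\sum_zq(z)\cdot q'(z),$$
and apply the same formula to vector-valued and non-alternating functions. For $v\in\mathbb R^k$ and $q\in\Lambda^j$, define
$$(v\wedge q)(z_0,\dots,z_j)=\sum_{a=0}^j(-1)^av_{z_a}\,q(z_{-a}).$$
For a matrix $A$, the vector-valued function $A\wedge q$ is formed column by column.

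We have $(v_1\wedge\dots\wedge v_j)(z)=\det[(v_c)_{z_a}]$. By the Cauchy–Binet formula, the inner product of two such products is $\det[\langle v_a,v'_c\rangle]$. Hence the wedge products of an orthonormal basis form an orthonormal basis of $\Lambda^j$.

Put $\mathcal C=\{q\in\Lambda^{r+1}:\mathbf 1\wedge q=0\}$. For $X$ with columns $X_1,\dots,X_r$, put $[X]=\mathbf 1\wedge X_1\wedge\dots\wedge X_r\in\mathcal C$. Expansion in an orthonormal basis gives
$$\|A\wedge q\|\le\|A\|\,\|q\|,\qquad \|A\wedge[U]\|=\|Q_UA\|\quad\text{for a frame }U,\tag{2}$$
$$\|B\wedge q\|\ge\|q\|\quad\text{for }q\in\mathcal C\text{ orthogonal to }[B].\tag{3}$$
To see (3), write $B=B_0M_0$, where $B_0$ is a frame and $M_0^\top M_0\succeq I$. Extend $\mathbf 1,B_0$ to an orthonormal basis. The space $\mathcal C$ is spanned by the basis products containing $\mathbf 1$, and each of them except $[B_0]$ omits a column of $B_0$. Thus $\|B\wedge q\|\ge\|B_0\wedge q\|\ge\|q\|$.

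## 4 A Two-stage Method for Monotone Links

### 4.1 Moments of observable variables

Let $K$ be a left inverse of $O$, and let $\kappa=\|K\|_{1\to1}$ be its largest column $\ell_1$ norm. The pseudo-inverse gives $\kappa\le\sqrt k/\sigma_{\min}(O)$. If every topic puts mass at least $p$ on its own anchor words, one can take $\kappa\le1/p$.

**Definition 2.** For $z\in[k]^m$, let
$$P(z)=\mathbb E\prod_{j=1}^mh_{z_j},\qquad T(z)=\frac1{P(z)}\,\mathbb E\Big[y\prod_{j=1}^m(Kx_j)_{z_j}\Big].$$

The cost of estimating $T$ is governed by
$$\nu_m=\frac{\kappa^m\,\alpha_0(\alpha_0+1)\cdots(\alpha_0+m-1)}{(k\alpha_{\min})^m}.$$
For the common choice $\alpha_i=1/k$, this equals $\kappa^mm!$. The following proposition is proved in Appendix D.

**Proposition 1.** *For every bounded link:*

*(a) $T(z)=\mathbb E_{h\sim\mathrm{Dir}(\alpha+n(z))}f(B^\top h)$. This is the mean response given that the words have topics $z$.*

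*(b) For every $s\in[k]^{m+1}$ there are $c_s\in\mathbb R^d$ and $W_s\in\mathbb R^{d\times r}$ such that*
$$T(s_{-a})=c_s-W_sb_{s_a}\qquad\text{for every position }a.\tag{4}$$
*If $f$ is $C^1$, we may take $W_s=\mathbb E_{h\sim\mathrm{Dir}(\alpha+n(s))}[\nabla f(B^\top h)]/(\alpha_0+m)$.*

### 4.2 Eliminating the link

Consider a monotone link with $r=1$. For topics $i,j,l$ with $b_i\ne b_l$, equation (4) gives
$$\frac{T(i,l)-T(j,l)}{T(i,j)-T(j,l)}=\frac{b_i-b_j}{b_i-b_l}.$$
The left side is observable from two words, and the link has cancelled.

For general $r$, fix a tuple $w$ of further topics, possibly empty. Let $T_w=T(\cdot,w)$, a symmetric function on $[k]^{r+1}$. Products such as $T_wq$ are pointwise.

**Proposition 2.** *For every $q\in\mathcal C$ and $s\in[k]^{r+2}$,*
$$\big(\mathbf 1\wedge(T_wq)\big)(s)=-W_{(s,w)}\,(B\wedge q)(s).\tag{5}$$
*In particular, $\mathbf 1\wedge(T_w[B])=0$ for every link.*

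*Proof.* Substitute (4) into $\sum_a(-1)^aT(s_{-a},w)\,q(s_{-a})$. The constant term cancels because $\mathbf 1\wedge q=0$. Finally, $B\wedge[B]=0$. ∎

Thus the minors of the matrix $(\mathbf 1,B)$ solve a linear system with observable coefficients.

### 4.3 The power update

For the rest of Section 4 the link is monotone and $m=r+1$. Each $W_s$ is then an average of scaled Jacobians, so it satisfies (1). We write $W$ for pointwise multiplication by $W_s$.

For a frame $U$ and $q\in\mathcal C$, define $G(U,q)\in\mathcal S_U$ by
$$\langle G(U,q),A\rangle=\langle A\wedge u_1\wedge\dots\wedge u_r,\;Tq\rangle\qquad(A\in\mathcal S_U).\tag{6}$$
This contracts the observable tensor $T$ to a $k\times r$ matrix.

**Proposition 3.** *For every $A\in\mathbb R^{k\times r}$,*
$$\langle G(U,q),A\rangle=\langle A\wedge[U],\,W(B\wedge q)\rangle.\tag{7}$$
*Consequently $G=G(U,[U])$ satisfies*
$$\langle G,Q_UB\rangle\ge\gamma\operatorname{err}(U)^2,\qquad \gamma\operatorname{err}(U)\le\|G\|\le\Gamma\operatorname{err}(U).\tag{8}$$

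*Proof.* Both sides of (7) depend only on $Q_UA$, so assume $A\in\mathcal S_U$. All factors of $\omega=A\wedge u_1\wedge\dots\wedge u_r$ are orthogonal to $\mathbf 1$. Hence $\langle\omega,Tq\rangle=\langle\mathbf 1\wedge\omega,\mathbf 1\wedge(Tq)\rangle$. Now use $\mathbf 1\wedge\omega=-A\wedge[U]$ and (5). The bounds (8) follow from (7), (1), (2) and the Cauchy–Schwarz inequality. ∎

From any frame, then, $G$ points toward the part of $B$ that is still missing, and its norm certifies the error.

### 4.4 Parameter recovery algorithm

The first stage follows $G$ until the error is a small constant. The second stage freezes $U$ and solves $G(U,[U+E])=0$. It uses the linear map
$$JE=-G(U,D(E))\ \text{ on }\mathcal S_U,\qquad\text{where }D(E)=\tfrac{d}{dt}[U+tE]\big|_{t=0},$$
and its adjoint $J^*$. The parameters are
$$\chi=\frac\Gamma\gamma,\quad \rho=\frac1{32\chi^2R^2},\quad \theta=\frac\rho5,\quad \theta_1=\frac\theta{4\chi},\quad \tau=\frac{\theta_1}{8\chi\sqrt r},\quad \varepsilon_t=2\theta\Big(1-\frac\rho2\Big)^t,$$
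$$R_1=4R/\tau,\quad R_2=2R+R_1,\quad \bar R=(3+R_1)R_2,\quad R_3=\Gamma(2\bar R)^{2r+3}.$$
Each estimate below replaces $T$ in (6) by its empirical version from a fresh batch of documents (Section 6.1). Batch sizes are given in Appendix A.3.

**Algorithm 1.** Input parameters: $r,\gamma,\Gamma,R,\varepsilon,\delta$.

1. Set $X=0$.
2. Let $X_0$ be $X$ with its column means removed. By polar decomposition, choose an orthogonal $\Theta$ such that $\Theta^\top Z^*X_0$ is symmetric positive semidefinite. Put $\tilde X=X_0+\tau Z\Theta$ and $U=\tilde X(\tilde X^*\tilde X)^{-1/2}$.
3. Estimate $G(U,[U])$ within $\gamma\theta_1/4$ by $\hat G$. If $\|\hat G\|>\gamma\theta/2$, set $X\leftarrow\mathrm{clip}_R\big(X+\frac{\gamma}{8\Gamma^2}\hat G\big)$ and return to step 2.
4. Set $E=0$. For $t=0,1,\dots$, while $\varepsilon_t>\varepsilon/R$:
   - Estimate $G(U,[U+E])$ within $\Gamma R\rho\varepsilon_t/2$ by $\hat G$, and put $g=Q_U\,\mathrm{clip}_{R_3}\hat G$.
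   - Estimate $J^*g$ within $\Gamma^2R^2\rho\varepsilon_t$ by $g'$, and set $E\leftarrow Q_U\,\mathrm{clip}_{R_2}\big(E+g'/(2\Gamma R)^2\big)$.
5. **Output** $U+E$.

### 4.5 Sample complexity analysis

**Theorem 1.** *Let the link be $(\gamma,\Gamma)$-monotone and let $\varepsilon,\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 returns an estimate with error at most $\varepsilon$, using*
$$N=\Big(\frac{2\Gamma R}{\gamma}\Big)^{Cr}\nu_{r+1}^2\cdot\frac{k\log(2/\delta)}{\gamma^2\varepsilon^2}$$
*labeled documents of $r+1$ words. Here $C$ is a universal constant. Given $K$, the algorithm takes $O(kV)+N\,\mathrm{poly}(r)\log k$ operations.*

The proof is in Appendix A. It needs no initialization, general position or separation between the rows of $B$.

**Remark 1.** If $\operatorname{err}(X)\le\varepsilon$, Jensen's inequality shows that an affine function of $X^\top h$ approximates $B^\top h$ within $\varepsilon\sqrt{k\alpha_{\max}/\alpha_0}$ in root mean square. For a symmetric prior this bound is $\varepsilon$.

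## 5 Spectral Recovery for General Links

Algorithm 1 needs one response coordinate per feature, and it needs monotonicity. We now remove both requirements by solving the linear system of Proposition 2 directly.

### 5.1 The moment operator

For $m\ge r+1$, let $\mathcal A_m$ send $q\in\mathcal C$ to the family of all $\mathbf 1\wedge(T_wq)$, with norm
$$\|\mathcal A_mq\|^2=\sum_{j=0}^{m-r-1}k^{-j}\sum_{w\in[k]^j}\|\mathbf 1\wedge(T_wq)\|^2.$$
Its kernel contains $[B]$. Define
$$\mathrm{gap}_m=\min\{\|\mathcal A_mq\|:\ q\in\mathcal C,\ q\perp[B],\ \|q\|=1\}.$$
The *unfolding* $\mathcal M(q):\Lambda^r\to\mathbf 1^\perp$ is given by $\langle\mathcal M(q)\omega,v\rangle=\langle q,v\wedge\omega\rangle$ for $v\perp\mathbf 1$.

**Algorithm 2.** Input parameters: $r,m$.

1. Estimate $T$ on tuples of lengths $r+1,\dots,m$, symmetrize the estimates, and form $\hat{\mathcal A}_m$.
2. Find a unit vector $\hat q\in\mathcal C$ minimizing $\|\hat{\mathcal A}_m\hat q\|$.
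3. **Output** the top $r$ left singular vectors of $\mathcal M(\hat q)$.

### 5.2 Sample complexity analysis

Call $f$ *essential* if no directional derivative $\partial_uf$, $u\ne0$, vanishes as a distribution on the interior of $\Omega$. This says that $f$ uses all $r$ features.

For fixed $B$ and $\alpha$, a property holds for *generic links* if there is a polynomial $f_0$ such that, for every bounded $f$, it holds for $f+tf_0$ with only finitely many exceptions $t$.

**Theorem 2.** *(a) If $\mathrm{gap}_m>0$, Algorithm 2 has error at most $\varepsilon$ with probability at least $1-\delta$, given*
$$N=C\,rmR^2\,\nu_m^2\,k^{2m}\,\frac{\log(2m/\delta)}{\mathrm{gap}_m^2\,\varepsilon^2}$$
*labeled documents of $m$ words. Its running time is polynomial in $N,V,d$ and $k^m$.*

*(b) A $(\gamma,\Gamma)$-monotone link has $\mathrm{gap}_{r+1}\ge\gamma$.*

*(c) Every essential link has $\mathrm{gap}_m>0$ for all sufficiently large $m$.*

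*(d) For every $d\ge1$, generic links have $\mathrm{gap}_{r+2}>0$. There is $k_0(r)$ such that, if $k\ge k_0(r)$ and $B$ is in general position, generic links have $\mathrm{gap}_{r+1}>0$.*

*(e) Let $r=1$ and let the $b_i$ be distinct. Then $\mathrm{gap}_2>0$ if and only if $T(i,j)$ is not constant over the pairs $i\ne j$.*

The proof is in Appendix B. Part (d) applies to a binary label with any number of features. Part (e) says that, for one index, the method works whenever the identity of two different topics has any effect on the mean response.

### 5.3 Lower bounds and comparison

**Theorem 3.** *(a) Let $y\in\{0,e_1,\dots,e_d\}$ be a class label. Suppose $B$ is in general position, and $f$ is $C^1$ near $\Omega$ with all class probabilities positive. Then every $B'$ sufficiently close to $B$ has a link $f'$ such that $(B,f)$ and $(B',f')$ give the same law to labeled documents of at most $r$ words. Moreover $f'\to f$ in $C^1$ as $B'\to B$, so $f'$ is monotone if $f$ is.*

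*(b) Let $k\ge64$ be a multiple of $2(r+1)$, let $R=\sqrt r+1$ and $\varepsilon\le1/6$. Suppose $\lambda=(\alpha_0+r+1)\gamma$ is at most $1/(2(r+1)\sqrt rR)$. Any estimator with error at most $\varepsilon$, with probability at least $1/2$, for all $(\gamma,\gamma)$-monotone models needs*
$$N\ge\frac{c\,k}{(r+1)\lambda^2\varepsilon^2}$$
*labeled documents, where $c>0$ is universal. This holds even if $f$ and every $h$ are revealed.*

The proof is in Appendix C. Since $k\ge r+2$, the matrix $B'$ in (a) can have a different span from $B$. So the length $r+1$ in Theorems 1 and 2(d) is the least possible. By (b), Theorem 1 is optimal in $k$, $\varepsilon$ and $\gamma$ when $r,\alpha_0,R,\Gamma/\gamma$ and $\nu_{r+1}$ are bounded.

**Remark 2.** If a strictly monotone link on $\mathbb R^r$ is known, one word identifies $B$. Indeed, one word gives $\mathbb E[hf(B^\top h)^\top]$. If this moment agrees for $B$ and $B'$, then
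$$\mathbb E\big[(f(B^\top h)-f(B'^\top h))\cdot(B-B')^\top h\big]=0,$$
so $B=B'$. In this sense, not knowing the link costs exactly $r$ additional words.

## 6 Speeding Up Moment Computation

### 6.1 One entry per document

Let $m$ words and a response be given. For each word independently, draw $\hat z_j=i$ with probability proportional to $|(Kx_j)_i|$, and set
$$\omega_j=\operatorname{sign}\big((Kx_j)_{\hat z_j}\big)\sum_i|(Kx_j)_i|.$$
If $Kx_j=0$, take $\omega_j=0$ and any $\hat z_j$. Let $\hat T$ equal $y\prod_j\omega_j/P(\hat z)$ at $\hat z$ and zero elsewhere. The empirical version of $T$ is the average of these tables.

**Lemma 1.** *$\mathbb E\hat T=T$ and $\|\hat T\|_1\le\nu_m$.*

*Proof.* We have $\mathbb E[\omega_je_{\hat z_j}\mid x_j]=Kx_j$ and $|\omega_j|\le\kappa$. Also $P(z)\ge\alpha_{\min}^m/(\alpha_0\cdots(\alpha_0+m-1))$. ∎

Algorithm 1 never stores a tensor. After $O(kV)$ preprocessing, a document needs $r+1$ binary searches and $\mathrm{poly}(r)$ small determinants. Each batch needs a further $k\,\mathrm{poly}(r)$ operations.

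### 6.2 Dealing with unknown topics

**Corollary 1.** *Let $\vartheta=1/(10m\sqrt N)$, with $m=r+1$ for Algorithm 1. Theorems 1 and 2(a) remain true, with larger universal constants, if $O$ and $\alpha$ are replaced by estimates that are independent of the labeled sample and satisfy*
$$\|\hat O-O\|_{1\to1}\le\vartheta/(2\kappa),\qquad \max_i|\hat\alpha_i/\alpha_i-1|\le\vartheta.$$

The proof is in Appendix D. When $\alpha_0$ is known, spectral LDA ([5]; [7, Theorem 1]) estimates $O$ and $\alpha$ from unlabeled three-word documents, up to relabeling. It reaches entrywise error $\vartheta'$ with probability $1-\delta$, with time and sample size polynomial in $V,k,\alpha_0,1/\alpha_{\min},1/\sigma_{\min}(O),1/\vartheta'$ and $\log(1/\delta)$. Hence the whole procedure is polynomial for fixed $r$ and $m$.

## 7 Conclusions and Discussions

The regression directions of a supervised topic model can be recovered without knowing the link and without estimating the proportions of any document. The threshold is one word more than the number of directions. For monotone links, the optimal rate in $k$ and $\varepsilon$ is attained at that length.

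Some questions remain. Our constants are exponential in $r$, and we do not claim that the rate of Algorithm 2 or the number of unlabeled documents is optimal. Narrower families of links may need fewer words. The argument uses the Dirichlet prior throughout, and it would be interesting to know which other priors have a finite threshold.

## Appendix A. Proof of Theorem 1

In A.1 and A.2 we assume that all estimates have the prescribed accuracy. In A.3 we count the documents needed for this. Throughout, $B_\perp=Q_UB$. Clipping and $Q_U$ are both nonexpansive in $\|\cdot\|$.

### A.1 The first stage

The choice of $\Theta$ gives $\tilde X^*\tilde X\succeq\tau^2I$. Since $\|X_0\|_\infty\le2R$, $\|Z\|_\infty\le2R$ and $Q_U\tilde X=0$, the frame $U$ satisfies
$$\|U\|_\infty\le R_1,\qquad \|Q_UX\|\le\tau\sqrt r.$$
If the stage stops, then (8) gives $\|B_\perp\|\le\theta/2+\theta_1/4\le\theta$.

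Suppose it continues. Then $\|G\|\ge\gamma\theta/4$, so $\|B_\perp\|\ge\theta_1$ by (8). It follows that $\|\hat G-G\|\le\gamma\|B_\perp\|/4$ and $\|\hat G\|\le2\Gamma\|B_\perp\|$. Because $\hat G\in\mathcal S_U$,
$$\langle\hat G,B-X\rangle=\langle\hat G,B_\perp\rangle-\langle\hat G,Q_UX\rangle\ge\tfrac34\gamma\|B_\perp\|^2-2\Gamma\tau\sqrt r\,\|B_\perp\|\ge\tfrac12\gamma\|B_\perp\|^2.$$
Clipping fixes $B$. With step size $a=\gamma/(8\Gamma^2)$, the update therefore decreases $\|X-B\|^2$ by at least
$$(a\gamma-4a^2\Gamma^2)\|B_\perp\|^2\ge\theta_1^2/(16\chi^2).$$
The initial value is at most $R^2$. So the stage makes at most $1+16\chi^2R^2/\theta_1^2$ estimates.

### A.2 The second stage

Write $B=UM+B_\perp$. Since $M^\top M=B^*B-B_\perp^*B_\perp$ and $\|B_\perp\|\le\theta$, the singular values of $M$ lie in $[3/4,R]$. Put $E^\star=B_\perp M^{-1}\in\mathcal S_U$. Then
$$B=(U+E^\star)M,\qquad \|E^\star\|\le2\theta,\qquad \|E^\star\|_\infty\le R_2.$$

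**The map $J$ is well conditioned.** Define $J_0$ on $\mathcal S_U$ by
$$\langle J_0E,A\rangle=\langle A\wedge[U],\,W((EM)\wedge[U])\rangle.$$
By (1) and (2), $\|J_0E\|\le\Gamma R\|E\|$. Taking $A=EM$ gives $\|J_0E\|\ge\gamma\|EM\|\ge\frac34\gamma\|E\|$.

Differentiating $(U+tE)\wedge[U+tE]=0$ gives $U\wedge D(E)=-E\wedge[U]$. Hence
$$B\wedge D(E)=-(EM)\wedge[U]+B_\perp\wedge D(E).$$
The $r$ terms of $D(E)$ are orthogonal, so $\|D(E)\|=\|E\|$. By (7), $\|J-J_0\|_{\rm op}\le\Gamma\theta\le\gamma/4$. The singular values of $J$ therefore lie in $[\gamma/2,2\Gamma R]$.

**Linearization.** Put $\Delta=E^\star-E$ and suppose $\|\Delta\|\le2\theta$, so that $\|E\|\le4\theta$. Then $B\wedge[U+E]=(\Delta M)\wedge[U+E]$, and
$$\|[U+E]-[U]\|^2=\det(I+E^*E)-1\le e^{\|E\|^2}-1\le4\|E\|^2.$$
By (7), $\|G(U,[U+E])-J_0\Delta\|\le8\Gamma R\theta\|\Delta\|$. Thus
$$\|G(U,[U+E])-J\Delta\|\le9\Gamma R\theta\|\Delta\|.\tag{9}$$

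**Row bounds.** For every $A$ we have $\|Q_UA\|_\infty\le(2+R_1)\|A\|_\infty$. So the rows of $B$, $U$ and $U+E$ have norm at most $\bar R$. By Hadamard's inequality, the entries of $[U]$ and $[U+E]$ are at most $(2\bar R)^{r+1}$ in absolute value. Taking $A$ supported on one row in (7) now gives
$$\|G(U,[U+E])\|_\infty\le\Gamma\,\frac{(r+2)^2}{(r+2)!}\,\bar R\,(2\bar R)^{2r+2}\le R_3.$$
Hence $g$ is at least as accurate as $\hat G$.

**Contraction.** Initially $\|\Delta\|\le\varepsilon_0$. Suppose $\|\Delta\|\le\varepsilon_t$. The operator $I-J^*J/(2\Gamma R)^2$ has norm at most $1-2\rho$, and $Q_U\mathrm{clip}_{R_2}$ fixes $E^\star$. By (9) and the two prescribed accuracies, the next value of $\|\Delta\|$ is at most
$$\big(1-2\rho+\tfrac92\theta\big)\varepsilon_t+\tfrac14\rho\varepsilon_t+\tfrac14\rho\varepsilon_t\le\varepsilon_{t+1}.$$
At termination, $\operatorname{err}(U+E)\le\|\Delta M\|\le R\varepsilon_t\le\varepsilon$.

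### A.3 Tail inequalities and completing the proof

We use a standard consequence of McDiarmid's inequality [7, Appendix A.3]. The mean of $n$ i.i.d. vectors of Euclidean norm at most $L$ is, with probability at least $1-\delta'$, within
$$2L\big(1+\sqrt{\log(1/\delta')/2}\big)/\sqrt n\tag{10}$$
of its expectation.

Condition on the earlier batches. Each estimated quantity is then a fixed linear function of $T$. We bound its value at an arbitrary table $T'$ by duality.

A test matrix of norm one has rows of norm at most $\sqrt k$. Insert it as $A$ in (6) and use the row bounds above. This bounds the value of $G$ by $H\sqrt k\,\|T'\|_1$, where $H=(2\chi R)^{O(r)}$. For $J^*g$, use
$$\langle J^*g,A\rangle=-\langle g\wedge u_1\wedge\dots\wedge u_r,\ T\,D(A)\rangle$$
and $\|g\|_\infty\le(2+R_1)R_3$. This gives the bound $\Gamma H\sqrt k\,\|T'\|_1$, after enlarging $H$.

Write $\nu=\nu_{r+1}$. By Lemma 1 and (10), a first-stage estimate needs $O\big(H^2\nu^2k(\gamma\theta_1)^{-2}\log(2/\delta')\big)$ documents. Each estimate in round $t$ of the second stage needs
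$$O\big(H^2\nu^2k(\gamma\rho\varepsilon_t)^{-2}\log(2/\delta')\big).$$

Divide failure probability $\delta/2$ equally among the first-stage estimates. In the second stage, number the rounds $j=0,1,\dots$ backwards from the last, and give each of the two estimates in round $j$ failure probability $\delta2^{-j-3}$. That round has $\varepsilon_t^{-2}\le(R/\varepsilon)^2(1-\rho/2)^{2j}$. Since $\sum_j(j+1)(1-\rho/2)^{2j}=O(\rho^{-2})$, the total is as stated in Theorem 1.

We may take every batch to have at least $k$ documents within this total. The running time then follows from Section 6.1. ∎

## Appendix B. Proof of Theorem 2

### B.1 SVD accuracy: parts (a) and (b)

Let $\zeta$ be the largest entrywise error in the estimates of $T$. Symmetrization does not increase it. By (2), $\|\hat{\mathcal A}_m-\mathcal A_m\|_{\rm op}\le\sqrt m\,\zeta$.

Let $B_0$ be a frame with the same span as $B$. Since $\mathcal A_m[B_0]=0$, the minimality of $\hat q$ gives $\|\mathcal A_m\hat q\|\le2\sqrt m\,\zeta$. After a choice of sign,
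$$\|\hat q-[B_0]\|\le2\sqrt{2m}\,\zeta/\mathrm{gap}_m.$$
Expansion in the basis used for (3) shows two facts. First, $\mathcal M(q)$ has Hilbert–Schmidt norm $\sqrt r\|q\|$ for $q\in\mathcal C$. Second, $\mathcal M([B_0])\mathcal M([B_0])^*$ is the projection onto the span of $B$.

The output $\hat U$ gives a best rank-$r$ approximation of $\mathcal M(\hat q)$. Hence
$$\|Q_{\hat U}B_0\|=\|Q_{\hat U}\mathcal M([B_0])\|_{\rm HS}\le2\sqrt r\,\|\hat q-[B_0]\|,$$
and so $\operatorname{err}(\hat U)\le6R\sqrt{rm}\,\zeta/\mathrm{gap}_m$.

A single-document table on $[k]^j$ has at most one nonzero entry, of norm at most $\nu_jk^j\le\nu_mk^m$. Applying (10) for each $j$ proves (a). Part (b) follows from (5), (1) and (3).

### B.2 Every essential link: part (c)

The kernels of $\mathcal A_m$ decrease with $m$ in a finite-dimensional space, so they stabilize. Let $q$ lie in all of them. Fix a tuple $s$ of $r+2$ distinct topics and put
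$$v=\sum_a(-1)^aq(s_{-a})\,e_{s_a}.$$
Then $\mathbf 1^\top v=0$ and $B^\top v=(B\wedge q)(s)$.

Let $\varphi$ be the density of $\mathrm{Dir}(\alpha+n(s))$. By formula (12) in Appendix D, the equation $(\mathbf 1\wedge(T_wq))(s)=0$ says
$$\int f(B^\top h)\,\partial_v(\psi\varphi)(h)\,dh=0$$
for the monomial $\psi=h^{n(w)}$. So this holds for all polynomials $\psi$. Since $f$ is bounded and $\varphi,\partial_v\varphi$ are integrable, it extends to all smooth $\psi$ by $C^1$ approximation.

Every test function on the open simplex has the form $\psi\varphi$. Thus $\partial_v[f(B^\top h)]=0$ there, as a distribution. The affine map $h\mapsto B^\top h$ sends the open simplex onto the interior of $\Omega$, so $\partial_uf=0$ for $u=B^\top v$. As $f$ is essential, $u=0$. Hence $B\wedge q=0$, and (3) shows that $q$ is a multiple of $[B]$.

### B.3 An independence lemma

For $n\in\mathbb N^k$, let $\pi_n$ be the law of $B^\top h$ under $\mathrm{Dir}(\alpha+n)$.

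**Lemma 2.** *If $B$ is in general position, the measures $\pi_n$ with $\sum_in_i=r$ are linearly independent, for every $\alpha>0$. Hence a polynomial can be chosen to have any prescribed integrals against them.*

*Proof.* For positive $\ell,\beta\in\mathbb R^k$,
$$\mathbb E_{\mathrm{Dir}(\beta)}(\ell^\top h)^{-\sum_i\beta_i}=\prod_i\ell_i^{-\beta_i}.$$
This follows by computing $\int_{x>0}e^{-\ell^\top x}\prod_ix_i^{\beta_i-1}dx$ with the substitution $x=th$.

Suppose $\sum_na_n\pi_n=0$. Take $\ell_i=t_0+b_i^\top t$, so that $\ell^\top h$ is a function of $B^\top h$. The formula gives
$$\sum_na_n\prod_i\ell_i^{-n_i}=0$$
on an open set, and hence as a rational function of $(t_0,t)$.

If some $a_n\ne0$, let $I$ be maximal under inclusion among the supports of such $n$. Any $r+1$ of the forms $\ell_i$ are independent, and $|I|\le r$. So there is a point at which exactly the forms indexed by $I$ vanish. Restrict to an affine slice through this point on which $(\ell_i)_{i\in I}$ are coordinates, and take Laurent expansions.

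Monomials with all exponents negative arise only from terms whose support contains $I$, and therefore equals $I$. These terms are distinct monomials, so their coefficients vanish. This is a contradiction.

The last assertion holds because a compactly supported measure is determined by its moments. ∎

### B.4 Generic links: part (d)

The condition $\mathrm{gap}_m>0$ is the nonvanishing of a determinant that is polynomial in $T$, and $T$ is linear in $f$. So it suffices to find one scalar polynomial $f_0$ with positive gap. For $d>1$ we place it in the first coordinate.

**Length $r+2$.** Take $f_0(x)=|x|^2/2$. For a single topic $w$, the vector $W_{(s,w)}^\top$ is a fixed positive multiple of $B^\top\alpha+\sum_ab_{s_a}+b_w$. As $w$ varies these vectors span $\mathbb R^r$. By (5), every $q$ in the kernel has $B\wedge q=0$, and (3) applies.

**Length $r+1$.** We construct the moment table first and then realize it by a link. Write $I_{i\to v}$ for the tuple $I$ with $i$ replaced by $v$. Every $q\in\mathcal C$ satisfies
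$$q(I)=\sum_{i\in I}q(I_{i\to v}).\tag{11}$$

Let $\mathcal F$ be a family of $r$-subsets of $[k]$, whose sets we call *members*. For $v\notin Y$, consider the $r$-subsets of $Y\cup\{v\}$ that contain $v$. Call $v$ *empty over $Y$* if none of them is a member, and *full over $Y$* if all are.

For $k\ge k_0(r)$, there is a family for which every $Y$ with $|Y|\le3r$ has both an empty and a full topic. Indeed, include each set independently with probability $1/2$. For fixed $Y$ the events for different $v$ are independent, so the failure probability is at most
$$2(k+1)^{3r}\big(1-2^{-8^r}\big)^{k-3r},$$
which tends to zero.

Choose $\omega\in\Lambda^r$ supported exactly on the members, with absolute values equal to distinct powers of two. Put $c=\mathbf 1\wedge\omega\in\mathcal C$. Let $\#I$ be the number of members contained in an $(r+1)$-set $I$. Then $c(I)\ne0$ exactly when $\#I\ge1$.

By general position, $p=[B]$ is nonzero on tuples of distinct topics. Apply Lemma 2 with $\alpha+e_1$ in place of $\alpha$. It gives a polynomial $f_0$ whose table satisfies $Tp=c$ on tuples containing topic 1. Both $Tp$ and $c$ lie in $\mathcal C$, the former by Proposition 2. So (11) with $v=1$ gives $Tp=c$ everywhere.

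Now let $q\in\ker\mathcal A_{r+1}$, and put $\lambda=q/p$, a function of $(r+1)$-sets. Both $q=\lambda p$ and $Tq=\lambda c$ satisfy (11). We show that $\lambda$ is constant.

*Step 1. For a member $S$, the value $\lambda(S\cup v)$ is the same for all $v$ with $\#(S\cup v)=1$.* Given two such topics $v,v'$, choose $v''$ empty over $S\cup\{v,v'\}$. The set $S\cup\{v,v''\}$ contains only the member $S$. Applying (11) to $c$ and to $\lambda c$ gives $\lambda(S\cup v)=\lambda(S\cup v'')$. The same holds for $v'$. Call the common value $\lambda_S$.

*Step 2. If $\#I=r+1$, the values $\lambda_{I\setminus i}$, $i\in I$, agree.* For $v$ empty over $I$, equation (11) for $q$ gives
$$\lambda(I)=\sum_{i\in I}\lambda_{I\setminus i}\,\frac{p(I_{i\to v})}{p(I)}.$$
By Cramer's rule, the ratios are the barycentric coordinates of $b_v$ with respect to $(b_i)_{i\in I}$. So the right side is an affine function of $b_v$. We can choose $r+1$ distinct such topics $v$ in succession, and their rows are affinely independent. The affine function is therefore constant. Its value at $b_i$ is $\lambda_{I\setminus i}$.

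*Step 3. All the values $\lambda_S$ agree.* Given members $S$ and $S'$, choose $v_1,\dots,v_r$ in succession, each full over $S\cup S'$ and its predecessors. Put $S''=\{v_1,\dots,v_r\}$. Every $r$-subset of $S\cup S''$ is a member, and likewise for $S'\cup S''$. Exchanging one topic at a time and using Step 2 gives $\lambda_S=\lambda_{S''}=\lambda_{S'}$.

*Step 4. Conclusion.* Subtract a multiple of $p$ from $q$ so that every $\lambda_S$ is zero. Then $\lambda c$ vanishes whenever $\#I\le1$.

For any $I$, choose $v$ empty over $I$. Every $I_{i\to v}$ contains at most one member, so (11) gives $(\lambda c)(I)=0$. Hence $q(I)=0$ whenever $\#I\ge1$.

Finally, for any $I$, choose $v$ full over $I$. Every $I_{i\to v}$ contains a member, so (11) gives $q(I)=0$. Thus the kernel is spanned by $[B]$.

### B.5 One index: part (e)

By Proposition 2, each coordinate of $T[B]$ lies in $\mathcal C$. So there are $t_i\in\mathbb R^d$ with $T(i,j)(b_j-b_i)=t_j-t_i$. By (4), a triple $s$ of distinct topics has $W_s=0$ exactly when its three points $(b_i,t_i)$ are collinear.

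If $T$ is constant off the diagonal, all triples are collinear and $\mathcal A_2=0$.

Otherwise, fix a noncollinear triple, and let $q=\mathbf 1\wedge v$ be in the kernel. By (5), $v_i$ is an affine function of $b_i$ on each noncollinear triple. Subtract an affine function so that $v$ vanishes on the fixed triple. Every other point forms a noncollinear triple with two of the fixed points, so $v$ vanishes there too. ∎

## Appendix C. Proof of Theorem 3

### C.1 Document length

The law of a class label and $r$ words is determined by $O$, $\alpha$ and the vectors $\int f\,d\pi_n$ with $\sum_in_i=r$. By Lemma 2, choose polynomials $\psi_n$ with $\int\psi_n\,d\pi_{n'}=\delta_{nn'}$.

Let $\pi'_n$ be the measures for $B'$. As $B'\to B$, the matrix $(\int\psi_n\,d\pi'_{n'})$ tends to the identity, and $\int f\,d\pi'_n\to\int f\,d\pi_n$. So there are vectors $a_n\to0$ such that $f'=f+\sum_na_n\psi_n$ satisfies
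$$\int f'\,d\pi'_n=\int f\,d\pi_n\qquad\text{for all }n.$$
For $B'$ close to $B$, the class probabilities of $f'$ remain positive. Shorter documents are marginals of documents of length $r$.

### C.2 Sample size

Take equal blocks in the definition of $Z$, so that $\|Z\|_\infty=\sqrt r$, and pair the topics within each block. Consider vectors $v$ with entries $(1,-1)$ or $(-1,1)$ on each pair. They are unit vectors orthogonal to $\mathbf 1$ and $Z$. The Varshamov–Gilbert bound [23] gives at least $2^{k/16}$ of them with pairwise inner products at most $3/4$.

Put $t=6\varepsilon$ and $B_v=Z+t\,ve_1^\top$. These matrices satisfy the normalization of Section 3.1. Use $r+1$ classes and the link
$$f(x)=\tfrac1{r+1}(1,\dots,1)^\top+\lambda x.$$
It is $(\gamma,\gamma)$-monotone, and all class probabilities are at least $1/(2r+2)$. Given $h$, two of these models differ in two class probabilities, each by at most $2\lambda t$. Bounding by the $\chi^2$ divergence, the Kullback–Leibler divergence per document is at most $16(r+1)\lambda^2t^2$.

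Let $v\ne v'$ and $a=\langle v,v'\rangle$. The squared distance of the first column of $B_{v'}$ from the span of $\mathbf 1$ and $B_v$ is
$$1+t^2-\frac{(1+t^2a)^2}{1+t^2}\ge t^2(1-a)\ge9\varepsilon^2.$$
Suppose one estimate $X$ had error at most $\varepsilon$ for both models. Then the span of $\mathbf 1$ and $X$ has dimension $r+1$, and $\|Q_X-Q_{B_v}\|_{\rm op}\le\varepsilon$. The distance above would be at most $(1+\sqrt2)\varepsilon$, a contradiction.

So an accurate estimate identifies $v$. Fano's inequality gives
$$16N(r+1)\lambda^2t^2+\log2\ge\tfrac{k}{32}\log2,$$
which proves the bound for $k\ge64$. ∎

## Appendix D. Moments of Observable Variables

### D.1 Proof of Proposition 1

Since $\mathbb E[Kx_j\mid h]=h$, conditional independence gives $T(z)=\mathbb E[f(B^\top h)h^{n(z)}]/P(z)$. This proves (a).

For (b), put $\beta=\alpha+n(s)$, and let $\varphi_\beta$ be the density of $\mathrm{Dir}(\beta)$. Every topic $i$ occurring in $s$ has $\beta_i>1$. If $v$ is supported on these topics and $\mathbf 1^\top v=0$, direct differentiation gives
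$$\partial_v\varphi_\beta=(\alpha_0+m)\sum_iv_i\,\varphi_{\beta-e_i}.\tag{12}$$

Let $f$ be $C^1$, and take $v=e_i-e_j$ for distinct topics $i=s_a$ and $j=s_{a'}$. On almost every segment of the simplex parallel to $v$, the density $\varphi_\beta$ is absolutely continuous and vanishes at both ends. Integration by parts gives
$$\mathbb E_{\mathrm{Dir}(\beta)}[\nabla f(B^\top h)]\,(b_i-b_j)=-(\alpha_0+m)\big(T(s_{-a})-T(s_{-a'})\big).$$
This is (4).

For a bounded measurable link, (4) says that $(T(s_{-a}))_a$ lies in a fixed linear subspace. This condition passes to the limit when $f$ is approximated by smooth functions in $L^1$ of the finitely many measures involved. ∎

### D.2 Proof of Corollary 1

Find by linear programming a left inverse $\hat K$ of $\hat O$ with the smallest $\|\cdot\|_{1\to1}$ norm. The matrix $(K\hat O)^{-1}K$ is a candidate, so $\|\hat K\|_{1\to1}\le(1+\vartheta)\kappa$. Hence $\|\hat KO-I\|_{1\to1}\le\vartheta$.

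For tuples of length $j\le m$, the probabilities computed from $\hat\alpha$ satisfy $\hat P/P=1+O(m\vartheta)$. The single-document table therefore has $\|\cdot\|_1$ norm $O(\nu_j)$, and its mean is
$$\tilde T=\big((\hat KO)^{\otimes j}(PT)\big)/\hat P.$$
Since $\sum_zP(z)|T(z)|\le1$, we obtain
$$\|\tilde T-T\|_1=O(m\vartheta\nu_j)=O(\nu_j/\sqrt N).$$
Appendices A.3 and B.1 use the tables only through linear maps bounded in terms of $\|\cdot\|_1$. The bias is thus at most a constant times the sampling bound (10) for any batch of size $n\le N$, and it is absorbed in the constants. ∎
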